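\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\algn}[1]{\textsf{#1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rop}{\mathcal{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sq}[1]{\left\|#1\right\|^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{LagProx: Simultaneously Optimal Rounds and Proximal Calls\\ for Primal--Dual Strongly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proximal splitting algorithm has two costs: its number of sequential rounds, and the number of calls to each proximity operator. Randomization reduces the calls, but the known guarantees generally pay for this with more rounds. We prove that this price can be avoided, up to a universal constant. We consider a known positive definite quadratic plus $n$ convex functions, smooth or not, composed with arbitrary known linear operators. We assume that the operators and the smoothness constants make the dual problem strongly convex, and we do not charge for linear algebra. We attach a condition number $\kappa_J$ to every set $J$ of functions, and write $\kappa$ for the full set. In high dimension and for small $\epsilon$, every randomized algorithm must call $J$ in $\Omega((\sqrt{\kappa_J}-1)\log\frac1\epsilon)$ rounds, even if it knows all the other functions. We then propose a single-loop algorithm that, for any given partition of the functions into groups, runs for $\mathcal{O}(\sqrt{\kappa}\log\frac\kappa\epsilon)$ rounds and calls each group $J$ in only $\mathcal{O}(\sqrt{\kappa_J}\log\frac\kappa\epsilon)$ of them on average. When the groups satisfy $\kappa_J\geq2$, all these counts are optimal at once. We deduce the optimal complexity under independent partial participation and with a limited number of processors. When no function is assumed smooth, the lower bound on rounds gives the exact optimal linear rate, which Peaceman--Rachford splitting attains with its best diagonal metric.
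\end{abstract}

\section{Introduction}

Many problems in machine learning, imaging and control are sums of simple functions composed with linear operators. Splitting algorithms solve them by calling the \textbf{proximity operator} of each function separately \citep{bau17}. A call can be expensive: it may be a projection, a matrix factorization, or a local training problem on a remote device. Calls to different functions can run in parallel. So there are two costs to minimize, the number of \textbf{rounds} and the number of \textbf{calls} to each function.

Deterministic methods, such as the Peaceman--Rachford algorithm and the ADMM, call every function in every round. \textbf{Randomized methods} call only some of them \citep{def16,cha18,mis22,con25}. \citet{con23} unified several of these methods in \algn{RandProx}, where a proximal update is replaced by an unbiased estimate. They observed that randomness costs no additional iteration as long as the primal part of their algorithm is the bottleneck. This raises a general question. Can one keep the number of rounds of the \emph{best possible} parallel algorithm, and still call each function as rarely as \emph{any} algorithm could? For smooth finite sums, minibatch Katyusha does so \citep{all17}. For general linear operators and nonsmooth functions, we are not aware of a characterization of either optimum.

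In this paper, we answer this question positively for problems that are strongly convex in both the primal and the dual, in the oracle model of Section~\ref{secpb}. We propose \algn{LagProx} (Algorithm~\ref{alg}), whose iteration complexity is the \emph{maximum} of the optimal deterministic complexity and of a variance term (Theorems 1 and 2). We also prove a lower bound for every set of functions, valid for all randomized algorithms in high dimension (Theorem 3). The two results match up to a universal constant, for the rounds and for all the groups of a partition together, as soon as the condition numbers of the groups are at least 2. Table~\ref{tab1} summarizes the case where every function forms its own group. The gains can be polynomial in $n$, as the examples in Appendix~\ref{secex} show. Related work is discussed next to the results it concerns.

\section{Problem formulation}\label{secpb}

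Let $\mathcal{X},\mathcal{U}_1,\ldots,\mathcal{U}_n$ be Euclidean spaces and $[n]\coloneqq\{1,\ldots,n\}$. We consider the problem
\begin{equation}
\mathrm{Find}\ x^\star=\arg\min_{x\in\mathcal{X}}\Big(\frac12\sq{x}_P+\sum_{i=1}^n h_i(K_ix)\Big),\label{eqp}
\end{equation}
where $P\succ0$, $\sq{x}_P\coloneqq\ip{x}{Px}$, and each $K_i:\mathcal{X}\to\mathcal{U}_i$ is a nonzero linear operator. Each $h_i$ is proper, closed, convex and $L_i$-smooth, with $L_i\in(0,+\infty]$; the value $+\infty$ means that no smoothness is assumed. We call $(P,(K_i)_i,(L_i)_i)$ the \emph{structure} of the problem. The template $f+g+h\circ K$ of \citet{con23} has this form once its strong convexity is written as a separate quadratic; the functions $h_i$ are then the convex remainders.

\subsection{Proximity operators and the cost of an algorithm}

An algorithm knows the structure and learns about the $h_i$ through calls. A \emph{call} to $h_i$ returns
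\[
\prox_{\gamma h_i}(y)\coloneqq\arg\min_{y'}\big(\gamma h_i(y')+\tfrac12\sq{y'-y}\big)
\]
for a chosen point $y$ and a chosen $\gamma>0$. If $L_i<\infty$, it may return $\nabla h_i(y)$ instead. In a \emph{round}, the algorithm selects some of the functions and makes one call to each of them. Its choices may depend in any measurable way on the previous rounds and on random coins. For $J\subset[n]$, we denote by $t_J$ the number of rounds in which at least one function of $J$ is called. Thus, $t_{[n]}$ counts the rounds and $t_{\{i\}}$ counts the calls to $h_i$. All other computations, including linear systems built from the structure, are free.

\subsection{The dual problem and its condition numbers}

Let $K:x\mapsto(K_ix)_i$. On $\mathcal{U}\coloneqq\prod_i\mathcal{U}_i$, we define
\[
G\coloneqq KP^{-1}K^*+\diag(1/L_i),\qquad \phi_i\coloneqq h_i^*-\tfrac{1}{2L_i}\sq{\cdot},
\]
where $\diag(\cdot)$ denotes a block-diagonal operator whose blocks are multiples of the identity. Each $\phi_i$ is proper, closed and convex, and every such function can occur. The dual problem is
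\begin{equation}
\mathrm{Find}\ u^\star=\arg\min_{u\in\mathcal{U}}\Big(\frac12\sq{u}_G+\sum_{i=1}^n\phi_i(u_i)\Big).\label{eqd}
\end{equation}
\textbf{We assume throughout that $G\succ0$.} Equivalently, the $K_i$ of the nonsmooth terms form a jointly surjective operator. Remark 3 shows that linear convergence on the whole class requires this assumption. The solution of \eqref{eqd} is characterized by $-(Gu^\star)_i\in\partial\phi_i(u_i^\star)$ for all $i$, and $x^\star=-P^{-1}K^*u^\star$. For $x=-P^{-1}K^*u$, we have $\norm{x-x^\star}_P\leq\norm{u-u^\star}_G$.

A call to $h_i$ is equivalent to one evaluation of $\prox_{\tau\phi_i}$ with $\tau\in(0,L_i]$. This follows from the Moreau identity and from
\[
\prox_{\tau\phi_i}(w)=\prox_{\lambda\tau h_i^*}(\lambda w)\ \ \text{with }\lambda=\tfrac{1}{1-\tau/L_i}\ \text{ if }\tau<L_i,\qquad\prox_{L_i\phi_i}(w)=\nabla h_i(w/L_i).
\]

For a nonempty $J\subset[n]$, let $G_{JJ}$ and $(G^{-1})_{JJ}$ be the diagonal blocks of $G$ and $G^{-1}$ indexed by $J$. The \textbf{condition number of $J$} is
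\begin{equation}
\kappa_J\coloneqq\min_{T=\diag(\tau_i)_{i\in J}\succ0}\ \norm{T^{1/2}G_{JJ}T^{1/2}}\,\norm{T^{-1/2}(G^{-1})_{JJ}T^{-1/2}}.\label{eqkappa}
\end{equation}
The minimum is attained, because the objective is invariant under $T\mapsto\lambda T$ and is at least a constant times $\max_i\tau_i/\min_i\tau_i$. We call a minimizer \emph{balanced} if both norms equal $\sqrt{\kappa_J}$; this can always be arranged by rescaling. We have $1\leq\kappa_J\leq\kappa_{J'}$ for $J\subset J'$. The two extreme cases are
\[
\kappa\coloneqq\kappa_{[n]},\qquad\kappa_i\coloneqq\kappa_{\{i\}}=\norm{G_{ii}}\,\norm{(G^{-1})_{ii}}.
\]
The first one is the condition number of $G$ after the best block scaling. The second one only involves diagonal blocks, and can be far smaller. Finally, if $L_i<\infty$ for all $i\in J$, then
\begin{equation}
(G^{-1})_{JJ}\preceq\diag(L_i)_{i\in J}.\label{eqschur}
\end{equation}
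Indeed, the inverse of the left-hand side is the Schur complement, obtained by minimizing $\sq{u}_G\geq\sum_{i\in J}\sq{u_i}/L_i$ over the blocks outside $J$.

\section{Proposed algorithm: \algn{LagProx}}

\subsection{The Peaceman--Rachford algorithm}\label{secpr}

Let $\Theta=\diag(\theta_i)$ be a balanced minimizer of \eqref{eqkappa} for $J=[n]$. The spectrum of $\Theta^{1/2}G\Theta^{1/2}$ then lies in $[1/\sqrt\kappa,\sqrt\kappa]$. The Peaceman--Rachford algorithm applied to \eqref{eqd} iterates
\[
y^{t+1}\coloneqq(2\,\prox_{\Theta\phi}-\Id)\big((\Id-\Theta G)u^t\big),\qquad u^t\coloneqq(\Id+\Theta G)^{-1}y^t,
\]
where $\prox_{\Theta\phi}$ applies $\prox_{\theta_i\phi_i}$ to block $i$. This takes one round per iteration if $\theta_i\leq L_i$ for all $i$. The iteration contracts $\norm{y^t-y^\star}_{\Theta^{-1}}$ by the factor $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. This rate and the selection of $\Theta$ are due to \citet{gis17}. Every function is called in every round.

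\begin{algorithm}[t]
\caption{\algn{LagProx} [new]}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} initial point $u^0\in\mathcal{U}$; $N\geq1$; weights $\theta_i>0$; stepsizes $T=\diag(\tau_i)$
\STATE $\eta\coloneqq\frac{1}{24N}$, \ $m_i\coloneqq\max(\tau_i/\theta_i,\theta_i/\tau_i)$, \ $u^{-1}\coloneqq u^0$, \ $w^{-1}\coloneqq(\Id-TG)u^0$
\FOR{$t=0,1,\ldots$}
\STATE $\bar u^t\coloneqq2u^t-u^{t-1}$, \quad $b^t\coloneqq(\Id-TG)\bar u^t$
\STATE $w_i^t\coloneqq(b_i^t+m_iw_i^{t-1})/(1+m_i)$ \ for every $i$
\STATE $r_i^t\coloneqq\prox_{\tau_i\phi_i}(w_i^t)-\bar u_i^t+\begin{cases}0&\text{if }\tau_i\geq\theta_i\\ b_i^t-w_i^t&\text{if }\tau_i<\theta_i\end{cases}$ \qquad // computed only if $\Rop^t$ needs it
\STATE $u^{t+1}\coloneqq u^t+\eta\,(\Id+G^{-1}T^{-1})\,\Rop^t(r^t)$
\ENDFOR
\STATE \textbf{output:} $x^t\coloneqq-P^{-1}K^*u^t$
\end{algorithmic}
\end{algorithm}

\subsection{Randomization mechanism}

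Following \citet{con23}, we write $\Rop^t(r^t)$ for a random estimate of the residual $r^t$. Let $\mathcal{F}_t$ be the $\sigma$-algebra generated by the randomness before iteration $t$. We assume that, for some $\nu\geq0$ and every $t\geq0$,
\begin{equation}
\E\big[\Rop^t(r^t)\mid\mathcal{F}_t\big]=r^t,\qquad
\E\Big[\sq{(\Id+G^{-1}T^{-1})\big(\Rop^t(r^t)-r^t\big)}_G\;\Big|\;\mathcal{F}_t\Big]\leq\nu\sq{r^t}_{T^{-1}}.\label{eqnu}
\end{equation}
The parameter $\nu$ plays the role of $\omega_{\mathrm{ran}}$ in \algn{RandProx}: it measures the noise after propagation through the linear operators.\smallskip

\noindent\textbf{Example 1} (independent groups). Let $\mathcal{J}$ be a partition of $[n]$. Given $\mathcal{F}_t$, the estimates for the different groups are unbiased and independent, and
\begin{equation}
\E\big[\sq{\Rop^t(r^t)_i-r_i^t}\mid\mathcal{F}_t\big]\leq\omega_J\sq{r_i^t}\quad\text{for every }i\in J\in\mathcal{J}.\label{eqomega}
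\end{equation}
This includes independent unbiased compression of the residuals.\smallskip

\noindent\textbf{Example 2} (coin flips). Each group $J$ is activated independently with probability $p_J$. Its estimate is $r_J^t/p_J$ if it is active and $0$ otherwise, in which case its functions are not called. This is Example 1 with $\omega_J=1/p_J-1$.

\subsection{Description of the algorithm}

The difficulty is that the two costs ask for different stepsizes. Few rounds require the weights $\theta_i$, which balance the full operators $G$ and $G^{-1}$. Few calls require stepsizes $\tau_i$ that balance their diagonal blocks. The ratio $\tau_i/\theta_i$ can be very large for some functions and very small for others.

\algn{LagProx} uses the stepsizes $\tau_i$ and compensates for the mismatch by a \emph{lag}. The argument $w_i^t$ of the proximity operator is a moving average, with a memory of $m_i$ iterations. This average is updated at every iteration and needs no call, so it keeps evolving while $h_i$ is idle. A proximity operator and its complement are both gradients of smooth convex functions. The lag acts as momentum on the first of these functions when $\tau_i\geq\theta_i$, and on the second one otherwise. This explains the two cases in the definition of $r_i^t$. The residual vanishes at the solution, so the noise vanishes too.

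Several ingredients are borrowed. The direction $(\Id+G^{-1}T^{-1})r$ comes from the projection--contraction methods of \citet{he94} and \citet{sol96}. The extrapolation $2u^t-u^{t-1}$ is that of \citet{mal15}. Averaging the query point is Nesterov's momentum in the form used by \citet{lan18}, and \citet{pat14} used smooth envelopes to accelerate splitting methods.

\section{Convergence analysis of \algn{LagProx}}

The general result is the following. All proofs are in the Appendix.\medskip

\noindent\textbf{Theorem 1.}\ \ \emph{Let $N\geq1$ and $\Theta=\diag(\theta_i)\succ0$ be such that the spectrum of $\Theta^{1/2}G\Theta^{1/2}$ lies in $[1/N,N]$. In \algn{LagProx}, suppose that
\begin{equation}
\theta_i/N\leq\tau_i\leq\min(N\theta_i,L_i)\quad\text{for every }i,\label{eqrange}
\end{equation}
and that \eqref{eqnu} holds with $\nu\leq8N$. Then, for every $t\geq0$,
\begin{equation}
\E\sq{x^t-x^\star}_P\leq\E\sq{u^t-u^\star}_G\leq3N^2\Big(1-\frac{1}{49N}\Big)^t\sq{u^0-u^\star}_G.\label{eqrate}
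\end{equation}
Moreover, $x^t\to x^\star$ and $u^t\to u^\star$ almost surely.}\medskip

The rate is the same for all stepsizes in the range \eqref{eqrange}. So the stepsizes are free to serve another purpose, which is to reduce the variance.

\subsection{Particular case of independent groups}

\noindent\textbf{Theorem 2.}\ \ \emph{In the setting of Example 1, let $\Theta$ be as in Section~\ref{secpr} and
\begin{equation}
N\coloneqq\max\Big(\sqrt\kappa,\ \max_{J\in\mathcal{J}}\omega_J\sqrt{\kappa_J}\Big).\label{eqN}
\end{equation}
For every $J\in\mathcal{J}$, take a balanced minimizer of \eqref{eqkappa} and let $\tau_i$ be the projection of its $i$-th entry onto the interval \eqref{eqrange}, which is nonempty. Then \eqref{eqrate} holds.}

\emph{In particular, suppose that $u^0=0$, $\norm{u^\star}_G\leq1$ and $\epsilon\in(0,1)$, and use coin flips with $p_J\coloneqq\sqrt{\kappa_J/\kappa}$. Then $\E\sq{x^t-x^\star}_P\leq\epsilon$ after $t\coloneqq\lceil49\sqrt\kappa\log\frac{3\kappa}{\epsilon}\rceil$ iterations, and
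\begin{equation}
t_{[n]}\leq49\sqrt\kappa\,\log\tfrac{3\kappa}{\epsilon}+1,\qquad\E[t_J]\leq49\sqrt{\kappa_J}\,\log\tfrac{3\kappa}{\epsilon}+1\quad\text{for every }J\in\mathcal{J}.\label{equp}
\end{equation}}

When every function forms its own group, the stepsizes before projection are explicit: $\tau_i=(\norm{(G^{-1})_{ii}}/\norm{G_{ii}})^{1/2}$.

\begin{table}[t]
\centering\small
\caption{Guarantees for \eqref{eqd}, up to universal constants and the logarithmic factor. We always have $\kappa_i\leq\kappa$ and $\kappa_i\leq\chi_i\coloneqq\norm{G_{ii}}/\lambda_{\min}(G)$.}\label{tab1}
\begin{tabular}{lcc}
\toprule
&Rounds&Calls to $h_i$\\
\midrule
Peaceman--Rachford with the best metric \citep{gis17}&$\sqrt\kappa$&$\sqrt\kappa$\\
Accelerated coordinate descent \citep{lin15,all16}&$\sum_j\sqrt{\chi_j}$&$\sqrt{\chi_i}$\\
\algn{LagProx} (Theorem 2)&$\sqrt\kappa$&$\sqrt{\kappa_i}$\\
Any algorithm, in high dimension (Theorem 3)&$\sqrt\kappa-1$&$\sqrt{\kappa_i}-1$\\
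\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Remark 1} (complexity separation).\ \ Sliding methods also call different oracles at different frequencies, by means of nested loops \citep{lan16}. For $n$ terms accessed by forward evaluations, the bound of \citet[Corollary 1]{kov24} carries a factor $6^n$, and it does not separate the rounds from the calls. The constants in \eqref{equp} do not depend on $n$. On the other hand, that work also counts products with the linear operator, which we do not.

\section{Lower bounds and optimality}

As usual for first-order methods, the lower bound holds in high dimension. For $d\geq1$, the \emph{$d$-fold version} of a structure replaces $\mathcal{X}$, $\mathcal{U}_i$, $P$, $K_i$ by $\mathcal{X}\otimes\mathbb{R}^d$, $\mathcal{U}_i\otimes\mathbb{R}^d$, $P\otimes\Id$, $K_i\otimes\Id$. In other words, every scalar variable becomes a vector. This leaves all the $\kappa_J$ unchanged, so Theorem 2 holds uniformly in $d$. Let
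\[
\rho_J\coloneqq\frac{\sqrt{\kappa_J}-1}{\sqrt{\kappa_J}+1}.
\]

\noindent\textbf{Theorem 3.}\ \ \emph{For every structure with $G\succ0$, there is $C\geq1$ with the following property. For every $\epsilon\in(0,1/C)$, there are $d\geq1$ and a random instance of the $d$-fold version, with $\norm{u^\star}_G\leq1$, such that the following holds. Suppose that a randomized algorithm returns $\hat x$ satisfying $\sq{\hat x-x^\star}_P\leq\epsilon$ with probability at least $3/4$. Then, with probability at least $1/2$,
\begin{equation}
t_J\ \geq\ \frac{\log\frac{1}{C\epsilon}}{2\log(1/\rho_J)}\ \geq\ \frac{\sqrt{\kappa_J}-1}{4}\,\log\frac{1}{C\epsilon}\qquad\text{for all }J\subset[n]\text{ with }\kappa_J>1.\label{eqlow}
\end{equation}
The bound for a given $J$ remains valid if the algorithm is given the functions outside $J$.}\medskip

There is no span assumption and no restriction on the stepsizes. The closest earlier results are the round lower bound of \citet{arj15} and the finite-sum lower bounds of \citet{woo16}. Both concern the case $K_i=\Id$.

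In the next statement, an algorithm must reach accuracy $\epsilon$ with probability $3/4$, for every $d$ and every instance with $\norm{u^\star}_G\leq1$. Costs are worst-case expectations.\medskip

\noindent\textbf{Corollary 1.}\ \ \emph{Let $\mathcal{J}$ be a partition of $[n]$ with $\kappa_J\geq2$ for every $J\in\mathcal{J}$. For $\epsilon$ small enough, the following complexities are optimal up to a universal constant, and \algn{LagProx} attains them.}
\begin{enumerate}
\item[(a)] \emph{$\sqrt\kappa\log\frac1\epsilon$ rounds and, in the same run, $t_J$ of order $\sqrt{\kappa_J}\log\frac1\epsilon$ for every $J\in\mathcal{J}$.}
\item[(b)] \emph{$\big(\sqrt\kappa+\max_{J\in\mathcal{J}}\sqrt{\kappa_J}/p_J\big)\log\frac1\epsilon$ time steps, fixed in advance, if at each step each group $J$ is available independently with a given probability $p_J>0$.}
\item[(c)] \emph{$\big(\sqrt\kappa+\frac1k\sum_i\sqrt{\kappa_i}\big)\log\frac1\epsilon$ rounds, if the groups are singletons and at most $k$ calls are allowed per round.}
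\end{enumerate}

So, under these assumptions, there is no trade-off between rounds and calls, nor between the calls to different groups. Randomness is needed for this: on finite sums, deterministic algorithms need a number of calls of order $n\sqrt\kappa$ \citep[Theorem 4]{woo16}.\medskip

\noindent\textbf{Remark 2} (exact rate).\ \ Suppose that $\kappa>1$ and that $\theta_i\leq L_i$ for all $i$; the latter is automatic when no function is assumed smooth. By Section~\ref{secpr} and the first inequality in \eqref{eqlow}, the number of rounds needed in high dimension is $\log(1/\epsilon)/(2\log(1/\rho_{[n]}))+\mathcal{O}(1)$ as $\epsilon\to0$, for a fixed structure. Hence, no momentum, varying metric or randomization improves on the linear rate per round of the optimally scaled Peaceman--Rachford algorithm.\medskip

\noindent\textbf{Remark 3} (singular $G$).\ \ Suppose that $Gu=0$ with $u_i\neq0$. Replace the infinite $L_j$ by a finite $L$. This defines a subclass of problems, with an operator $G_L\succ0$ such that $\sq{u}_{G_L}=\sq{u}/L$. By the Cauchy--Schwarz inequality, $\norm{(G_L^{-1})_{ii}}\geq L\sq{u_i}/\sq{u}$, while $\norm{(G_L)_{ii}}\geq\norm{K_iP^{-1}K_i^*}>0$. So $\kappa_i\to\infty$ as $L\to\infty$. By Theorem 3, no linear rate is valid on the whole class in all dimensions.\medskip

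Some questions remain open. For $\kappa_J$ close to 1, our upper bound is of order $\log\frac1\epsilon$ and we do not prove it optimal. We treat one partition at a time, and not overlapping groups. Finally, \algn{LagProx} solves one linear system with the fixed operator $G$ per iteration. This is comparable to the ADMM, but is more than \algn{RandProx} requires.

\appendix
\section*{Appendix}

\section{Examples}\label{secex}

Suppose that the blocks are scalar, that they are indexed by a finite abelian group, and that $G$ is translation invariant, with eigenvalues $\lambda_1,\ldots,\lambda_n$. Then
\begin{equation}
\kappa=\frac{\max_j\lambda_j}{\min_j\lambda_j},\qquad\kappa_i=\Big(\frac1n\sum_j\lambda_j\Big)\Big(\frac1n\sum_j\frac{1}{\lambda_j}\Big).\label{eqti}
\end{equation}
The second formula holds because $G$ and $G^{-1}$ have constant diagonals. For the first one, note that $\norm{T^{1/2}GT^{1/2}}=\max_{\norm{y}=1}\sum_i\tau_i(G^{1/2}y)_i^2$, and similarly for $G^{-1}$. So the logarithm of the objective in \eqref{eqkappa} is convex in $(\log\tau_i)_i$, and averaging over translations shows that $T=\Id$ is a minimizer. Thus, the rounds depend on the extreme eigenvalues and the calls depend on averages. The logarithmic factor is omitted below.

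\subsection{Finite sums}

Let $n\geq2$, $P=\mu\Id$, $K_i=\Id$ and $L_i=L/n$. Then $\kappa=1+\frac L\mu$ and $\kappa_i\leq1+\frac{L}{n\mu}$. With $k$ calls per iteration on average, Theorem 2 gives
\[
\mathcal{O}\Big(\sqrt{L/\mu}+\tfrac nk+\tfrac1k\sqrt{nL/\mu}\Big)
\]
iterations, as minibatch Katyusha does with gradients. The tuned bound of \citet[Theorem 5]{con23} for \algn{RandProx} is $\frac nk+\sqrt{nL/(k\mu)}$. For $k=\sqrt n$ and $L/\mu\geq n$, it is larger by a factor of order $n^{1/4}$.

\subsection{Outliers at both ends of the spectrum}

Let $n=4^q$ and let $G$ be diagonal in the Walsh--Hadamard basis. Give it one eigenvalue $n$, then $\sqrt n$ eigenvalues $1/\sqrt n$, and set the others to 1. This is the case of \eqref{eqp} with $P=\Id$, $K=G^{1/2}$ and arbitrary nonsmooth $h_i$. By \eqref{eqti}, $\kappa=n^{3/2}$ and $\kappa_i\leq4$. So \algn{LagProx} uses $\mathcal{O}(n^{3/4})$ rounds and $\mathcal{O}(n)$ calls in total. The bounds in Table~\ref{tab1} give $n^{7/4}$ calls for the Peaceman--Rachford algorithm, and $n^{5/4}$ sequential calls for accelerated coordinate descent.

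\section{Proof of Theorem 1}

\paragraph{Normalization.} Let $v^\star\coloneqq-Gu^\star$. We make the substitutions
\[
u\leftarrow T^{-1/2}(u-u^\star),\quad w\leftarrow T^{-1/2}(w-u^\star-Tv^\star),\quad r\leftarrow T^{-1/2}r,\quad G\leftarrow T^{1/2}GT^{1/2},
\]
and we treat $\bar u$ like $u$ and $b$ like $w$. We replace $\phi_i$ by $\phi_i(u_i^\star+\sqrt{\tau_i}\,\cdot)-\phi_i(u_i^\star)-\sqrt{\tau_i}\ip{v_i^\star}{\cdot}$. The $G$-norm of the error is preserved. The iteration and \eqref{eqnu} now hold with $T=\Id$, with the same $m_i$ and the same two cases. Moreover, $u^\star=0$ and $\phi_i\geq\phi_i(0)=0$.

Let $\sigma_i\coloneqq\tau_i/\theta_i$, so that $m_i=\max(\sigma_i,1/\sigma_i)\in[1,N]$. The spectral assumption becomes $\diag(\sigma_i)/N\preceq G\preceq N\diag(\sigma_i)$. Hence, for every $u$ and $v=-Gu$,
\begin{equation}
\sum_i\sigma_i\sq{u_i}\leq N\sq{u}_G,\qquad\sum_i\sigma_i^{-1}\sq{v_i}\leq N\sq{v}_{G^{-1}}=N\sq{u}_G.\label{eqb1}
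\end{equation}
Also, for every $r$,
\begin{equation}
\sq{(\Id+G^{-1})r}_G=\ip{r}{(G+2\Id+G^{-1})r}\leq4N\sum_im_i\sq{r_i}.\label{eqb2}
\end{equation}

\paragraph{An inequality for each block.} Let $\bar v^t\coloneqq-G\bar u^t$, so that $b^t=\bar u^t+\bar v^t$. We define a function $e_i$ and two vectors as follows.
\begin{itemize}
\item If $\sigma_i\geq1$, $e_i$ is the Moreau envelope of $\phi_i^*$, so that $\nabla e_i=\prox_{\phi_i}$, and $(y_i^t,z_i^t)\coloneqq(\bar u_i^t,\bar v_i^t)$.
\item If $\sigma_i<1$, $e_i$ is the Moreau envelope of $\phi_i$, so that $\nabla e_i=\Id-\prox_{\phi_i}$, and $(y_i^t,z_i^t)\coloneqq(\bar v_i^t,\bar u_i^t)$.
\end{itemize}
In both cases, $e_i$ is convex and 1-smooth, with $e_i(0)=0$ and $\nabla e_i(0)=0$. Let $g_i^t\coloneqq\nabla e_i(w_i^t)$, whether or not the algorithm computes it. Then $r_i^t=g_i^t-y_i^t$ in the first case and $r_i^t=y_i^t-g_i^t$ in the second one. In both cases,
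\begin{equation}
\ip{r_i^t}{\bar u_i^t-\bar v_i^t}=\ip{g_i^t-y_i^t}{y_i^t-z_i^t}=2\ip{g_i^t}{y_i^t}-\sq{y_i^t}+\ip{\bar u_i^t}{\bar v_i^t}-\ip{g_i^t}{b_i^t}.\label{eqid}
\end{equation}
We use the inequality $e_i(w')\geq e_i(w)+\ip{\nabla e_i(w)}{w'-w}+\frac12\sq{\nabla e_i(w')-\nabla e_i(w)}$ \citep[Theorem 2.1.5]{nes04}. Taking $(w,w')$ equal to $(0,w_i^t)$, $(w_i^t,0)$ and $(w_i^t,w_i^{t-1})$ gives, for $t\geq1$,
\begin{gather*}
D_i^t\coloneqq e_i(w_i^t)-\tfrac12\sq{g_i^t}\geq0,\qquad\ip{g_i^t}{w_i^t}\geq D_i^t+\sq{g_i^t},\\
\ip{g_i^t}{w_i^t-w_i^{t-1}}\geq e_i(w_i^t)-e_i(w_i^{t-1})+\tfrac12\sq{g_i^t-g_i^{t-1}}.
\end{gather*}
Since $b_i^t=w_i^t+m_i(w_i^t-w_i^{t-1})$, inserting these bounds in \eqref{eqid} yields
\begin{equation}
\ip{r_i^t}{\bar u_i^t-\bar v_i^t}\leq\ip{\bar u_i^t}{\bar v_i^t}-\sq{r_i^t}-D_i^t-m_i\big(e_i(w_i^t)-e_i(w_i^{t-1})\big)-\frac{m_i}{2}\sq{g_i^t-g_i^{t-1}}.\label{eqblock}
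\end{equation}

\paragraph{One iteration.} Let $\Delta^t\coloneqq u^{t+1}-u^t$, so that $\Delta^{-1}=0$ and $\bar u^t=u^t+\Delta^{t-1}$. We define the nonnegative numbers
\begin{gather*}
A_t\coloneqq\E\sq{u^t}_G,\quad B_t\coloneqq\E\sq{\bar u^t}_G,\quad R_t\coloneqq\E\sq{r^t},\quad\delta_t\coloneqq\E\sq{\Delta^t}_G,\quad X_t\coloneqq\E\sq{\Delta^t-\Delta^{t-1}}_G,\\
S_t\coloneqq\E\sum_im_ie_i(w_i^t),\quad D_t\coloneqq\E\sum_iD_i^t,\quad\Gamma_t\coloneqq\E\sum_im_i\sq{g_i^t-g_i^{t-1}}.
\end{gather*}
They are finite, by induction and Lipschitz continuity. Let $t\geq1$. We have
\[
\sq{u^{t+1}}_G=\sq{u^t}_G+2\ip{\Delta^t}{G\bar u^t}+\sq{\Delta^t-\Delta^{t-1}}_G-\sq{\Delta^{t-1}}_G.
\]
By unbiasedness, $\E[\ip{\Delta^t}{G\bar u^t}\mid\mathcal{F}_t]=\eta\ip{r^t}{\bar u^t-\bar v^t}$. We sum \eqref{eqblock} over $i$ and use $\ip{\bar u^t}{\bar v^t}=-\sq{\bar u^t}_G$. This gives
\begin{equation}
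A_{t+1}+2\eta S_t\leq A_t+2\eta S_{t-1}-2\eta(B_t+R_t+D_t)-\eta\Gamma_t-\delta_{t-1}+X_t.\label{eqone}
\end{equation}

We now bound $X_t$. Write $\Delta^t=\eta(\Id+G^{-1})r^t+\xi^t$. By \eqref{eqnu}, $\E[\xi^t\mid\mathcal{F}_t]=0$ and $\E\sq{\xi^t}_G\leq8\eta^2NR_t=\eta R_t/3$. Hence,
\[
X_t\leq\tfrac\eta3R_t+\tfrac{2\eta}{3}R_{t-1}+2\eta^2\,\E\sq{(\Id+G^{-1})(r^t-r^{t-1})}_G.
\]
By \eqref{eqb2}, the last term is at most $16\eta^2N\big(\Gamma_t+\E\sum_im_i\sq{y_i^t-y_i^{t-1}}\big)$. We apply \eqref{eqb1} to $\bar u^t-\bar u^{t-1}=2\Delta^{t-1}-\Delta^{t-2}$, using its first part for the blocks with $\sigma_i\geq1$ and its second part for the others. We obtain
\[
\E\sum_im_i\sq{y_i^t-y_i^{t-1}}\leq2N\,\E\sq{2\Delta^{t-1}-\Delta^{t-2}}_G\leq2N(6\delta_{t-1}+3\delta_{t-2}).
\]
Since $\eta N=1/24$, it follows that
\begin{equation}
X_t\leq\tfrac\eta3R_t+\tfrac{2\eta}{3}R_{t-1}+\tfrac{2\eta}{3}\Gamma_t+\tfrac13\delta_{t-1}+\tfrac16\delta_{t-2}.\label{eqX}
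\end{equation}

\paragraph{Lyapunov function.} For $t\geq1$, let
\[
\Psi_t\coloneqq A_t+2\eta S_{t-1}+\eta R_{t-1}+\tfrac14\delta_{t-2}.
\]
By \eqref{eqone},
\begin{equation}
\Psi_{t+1}-\Psi_t\leq X_t-2\eta B_t-2\eta D_t-\eta R_t-\eta R_{t-1}-\eta\Gamma_t-\tfrac34\delta_{t-1}-\tfrac14\delta_{t-2}.\label{eqdiff}
\end{equation}
Since $u^{t+1}=\bar u^t+\Delta^t-\Delta^{t-1}$, we have $A_{t+1}\leq2B_t+2X_t$. Also, $e_i(w_i^t)\leq D_i^t+\sq{r_i^t}+\sq{y_i^t}$. With $m_i\leq N$ and \eqref{eqb1}, this gives $S_t\leq N(D_t+R_t+2B_t)$. Therefore, using $\eta\leq1/24$,
\begin{equation}
\Psi_{t+1}\leq2X_t+\tfrac{13}{6}B_t+\tfrac1{12}D_t+\tfrac18R_t+\tfrac14\delta_{t-1}.\label{eqsize}
\end{equation}
We add $\eta/2$ times \eqref{eqsize} to \eqref{eqdiff}. The coefficient of $X_t$ is then $1+\eta\leq25/24$, and we bound $X_t$ by \eqref{eqX}:
\begin{align*}
\big(1+\tfrac\eta2\big)\Psi_{t+1}-\Psi_t\leq{}&-\big(2-\tfrac{13}{12}\big)\eta B_t-\big(2-\tfrac1{24}\big)\eta D_t-\big(1-\tfrac1{16}-\tfrac{25}{72}\big)\eta R_t\\
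&-\big(1-\tfrac{25}{36}\big)\eta(R_{t-1}+\Gamma_t)-\big(\tfrac34-\tfrac1{192}-\tfrac{25}{72}\big)\delta_{t-1}-\big(\tfrac14-\tfrac{25}{144}\big)\delta_{t-2}.
\end{align*}
Every term on the right is nonpositive. So $\Psi_{t+1}\leq c\Psi_t$ for $t\geq1$, with $c\coloneqq1-\frac{1}{48N+1}$.

It remains to bound $\Psi_1$. By \eqref{eqb1} and $\sigma_i\in[1/N,N]$, both $\sq{u^0}$ and $\sq{\bar v^0}$ are at most $N^2A_0$. We have $w^0=b^0=u^0+\bar v^0$ and $\ip{u^0}{\bar v^0}\leq0$, so $\sq{w^0}\leq2N^2A_0$. Hence, $S_0\leq\frac N2\sq{w^0}\leq N^3A_0$ and $R_0\leq2\sq{w^0}+2\sq{u^0}\leq6N^2A_0$. By \eqref{eqb2} and \eqref{eqnu}, $\delta_0\leq\eta^2(4N^2+8N)R_0\leq R_0/48$. With $A_1\leq2A_0+2\delta_0$, we get
\[
\Psi_1\leq\big(2+\tfrac14+\tfrac1{12}+\tfrac14\big)N^2A_0\leq3cN^2A_0.
\]
Since $A_t\leq\Psi_t$ and $c\leq1-\frac1{49N}$, this proves \eqref{eqrate}. Finally, $\sum_tA_t<\infty$ implies almost sure convergence.\hfill$\square$

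\section{Proof of Theorem 2}

Since $N\geq\sqrt\kappa$, the spectral assumption of Theorem 1 holds. It implies $(G^{-1})_{ii}\succeq(\theta_i/N)\Id$. By \eqref{eqschur}, $\theta_i/N\leq L_i$, so the interval \eqref{eqrange} is nonempty.

Let $\tilde G\coloneqq T^{1/2}GT^{1/2}$ and $J\in\mathcal{J}$. We use the fact that the norm of a positive semidefinite block operator is at most the sum of the norms of its diagonal blocks.

First, consider $\tilde G_{JJ}$. On the indices whose stepsize was not increased by the projection, the corresponding block has norm at most $\sqrt{\kappa_J}$. On the other indices, $\tau_i=\theta_i/N$, and the block has norm at most 1. So $\norm{\tilde G_{JJ}}\leq\sqrt{\kappa_J}+1$.

Second, consider $(\tilde G^{-1})_{JJ}$. On the indices whose stepsize was not decreased, the block has norm at most $\sqrt{\kappa_J}$. On those where it was decreased to $N\theta_i$, the norm is at most 1 by the spectral assumption. On those where it was decreased to $L_i$, the norm is at most 1 by \eqref{eqschur}. So $\norm{(\tilde G^{-1})_{JJ}}\leq\sqrt{\kappa_J}+2$.

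Hence, $M\coloneqq\tilde G+2\Id+\tilde G^{-1}$ satisfies $\norm{M_{JJ}}\leq2\sqrt{\kappa_J}+5\leq7\sqrt{\kappa_J}$. Let $\zeta\coloneqq T^{-1/2}(\Rop^t(r^t)-r^t)$. The variance in \eqref{eqnu} equals $\E[\ip{\zeta}{M\zeta}\mid\mathcal{F}_t]$. The cross terms between groups vanish by independence and unbiasedness. So \eqref{eqomega} gives $\nu\leq7\max_J\omega_J\sqrt{\kappa_J}\leq7N$, and Theorem 1 applies.

With $p_J=\sqrt{\kappa_J/\kappa}\leq1$, we have $\omega_J\sqrt{\kappa_J}\leq\sqrt\kappa$, so $N=\sqrt\kappa$. Then \eqref{equp} follows from \eqref{eqrate} and $\E[t_J]=p_Jt$.\hfill$\square$

\section{Two lemmas for the lower bound}

The first lemma is a block version of the classical optimality condition for diagonal scaling \citep{bau63}. Operators act on $\mathcal{U}\otimes\mathbb{R}^k$ through the first factor.\medskip

\noindent\textbf{Lemma 1.}\ \ \emph{Suppose that $T=\Id$ is a balanced minimizer of \eqref{eqkappa} for $J$, and let $s\coloneqq\sqrt{\kappa_J}$. There are $k\geq1$ and unit vectors $Y,Z\in\mathcal{U}\otimes\mathbb{R}^k$, supported on $J$, such that}
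\[
(GY)_J=sY_J,\qquad(G^{-1}Z)_J=sZ_J,\qquad\norm{Y_i}=\norm{Z_i}\ \text{ for every }i.
\]

\noindent\textit{Proof.} Let $\mathcal{A}\subset\mathbb{R}^J$ be the convex hull of the vectors $(\sq{y_i})_{i\in J}$, where $y$ ranges over the unit eigenvectors of $G_{JJ}$ with eigenvalue $s$. Define $\mathcal{B}$ in the same way from $(G^{-1})_{JJ}$. Both sets are compact. If they were disjoint, some $\beta\in\mathbb{R}^J$ would satisfy $\max_{\mathcal{A}}\ip{\beta}{\cdot}<\min_{\mathcal{B}}\ip{\beta}{\cdot}$. Take $\tau_i=\exp(\lambda\beta_i)$. By Danskin's formula for the largest eigenvalue, the logarithm of the objective in \eqref{eqkappa} has right derivative $\max_{\mathcal{A}}\ip{\beta}{\cdot}-\min_{\mathcal{B}}\ip{\beta}{\cdot}<0$ at $\lambda=0$. This contradicts minimality.

So the two sets share a point. Write it as a convex combination, with weights $\pi_j$, of the vectors associated with eigenvectors $y^j$ of $G_{JJ}$. Set $Y\coloneqq\sum_j\sqrt{\pi_j}\,y^j\otimes\mathbf{e}_j$, where $(\mathbf{e}_j)_j$ is the canonical basis of $\mathbb{R}^k$ and $k$ is large enough. Define $Z$ likewise.\hfill$\square$\medskip

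The second lemma concerns queries to a random reflection. Conditioning a rotation-invariant matrix on past queries is a known technique \citep{sim18,bra20}. Here we track how much of the solution leaks outside the explored subspace.\medskip

\noindent\textbf{Lemma 2.}\ \ \emph{Let $\rho,\delta\in(0,1)$ and let $n,\ell\geq1$ be integers. For $D$ large enough, the following holds. Let $\Lambda$ be a symmetric orthogonal operator on $\mathbb{R}^{2D}$ with zero trace, and let $c\neq0$. Let $H\coloneqq O\Lambda O^*$, where $O$ is Haar distributed, and $a^\star\coloneqq(\Id-\rho\Lambda H)^{-1}c$. Any randomized algorithm that makes $\ell$ rounds of at most $n$ queries $q\mapsto Hq$ returns $\hat a$ with
\[
\norm{\hat a-a^\star}\geq\rho^{\ell+1}\norm{c}/4
\]
with probability at least $1-\delta$.}\medskip

\noindent\textit{Proof.} By conditioning on its coins, we may assume that the algorithm is deterministic. We write $o(1)$ for a scalar, vector or operator whose norm tends to 0 in probability as $D\to\infty$, uniformly over the algorithms. We write $Q_V$ for the orthogonal projector onto a subspace $V$.

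Let $\mathcal{G}_t$ be the information after $t$ rounds. Let $W_t$ be the span of all queries and answers so far, and $Q_t\coloneqq Q_{W_t}$. Since $H^2=\Id$, the space $W_t$ is invariant under $H$, and $HQ_t$ is $\mathcal{G}_t$-measurable. Conjugating $H$ by an orthogonal map that fixes $W_t$ pointwise does not change the transcript. So, by induction on $t$, the conditional law of $H$ given $\mathcal{G}_t$ is invariant under such conjugations. The trace of $H$ on $W_t^\perp$ is at most $\dim W_t\leq2n\ell$ in absolute value.

\emph{Two estimates.} Let $V\subset W_t^\perp$ and $V'$ be $\mathcal{G}_t$-measurable subspaces, with dimensions bounded independently of $D$. We claim that
\begin{equation}
Q_{V'}HQ_V=o(1),\qquad Q_VH\Lambda HQ_V=o(1).\label{eqfacts}
\end{equation}
Let $F$ be symmetric with $\norm{F}\leq1$ on a space of dimension $m$. For a uniform unit vector $y$, the variable $\ip{y}{Fy}$ has mean $\mathrm{tr}(F)/m$ and variance at most $2/m$. By polarization, if $\mathrm{tr}(F)$ is bounded and $m\to\infty$, then $\ip{O'y}{FO'y'}=o(1)$ for fixed bounded vectors $y,y'$ and a Haar-distributed $O'$.

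Applying this to $H$ on $W_t^\perp$ proves the first estimate. For the second one, let $V''\coloneqq(W_t+V)^\perp$. By the first estimate, $HQ_V=Q_{V''}HQ_V+o(1)$. The conditional law of $Q_{V''}HQ_V$ is invariant under left multiplication by rotations of $V''$. So the same bound applies with $F=Q_{V''}\Lambda Q_{V''}$, whose trace is at most $\dim(W_t+V)$ in absolute value. This proves \eqref{eqfacts}.

\emph{The leak.} Define the $\mathcal{G}_t$-measurable vectors
\[
a_t\coloneqq(\Id-\rho\Lambda HQ_t)^{-1}c,\qquad e_t\coloneqq(\Id-Q_t)a_t,
\]
so that $e_0=c$. Let $V$ be spanned by the projections onto $W_t^\perp$ of the queries of round $t+1$. Then $W_{t+1}$ is the orthogonal sum of $W_t$ and $V+HV$. By \eqref{eqfacts}, $Q_{t+1}=Q_t+Q_V+Q_{HV}+o(1)$.

Set $f\coloneqq Q_Ve_t$ and $y\coloneqq\rho\Lambda Hf$. We apply the first estimate with $V'$ spanned by $e_t$, $\Lambda e_t$ and $\Lambda(W_t+V)$, and the second estimate to $Q_{HV}y$. We obtain
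\[
(Q_{t+1}-Q_t)e_t=f+o(1)\norm{e_t},\qquad Q_{t+1}y=o(1)\norm{e_t},\qquad\ip{y}{e_t-f}=o(1)\sq{e_t}.
\]
Subtracting the equations that define $a_{t+1}$ and $a_t$ gives
\[
(\Id-\rho\Lambda HQ_{t+1})(a_{t+1}-a_t)=\rho\Lambda H(Q_{t+1}-Q_t)e_t=y+o(1)\norm{e_t}.
\]
The operator on the left maps $y$ to $y+o(1)\norm{e_t}$, and its inverse has norm at most $1/(1-\rho)$. So $a_{t+1}-a_t=y+o(1)\norm{e_t}$, and therefore $e_{t+1}=e_t-f+y+o(1)\norm{e_t}$. Hence,
\[
\sq{e_{t+1}}=\sq{e_t-f}+\rho^2\sq{f}+o(1)\sq{e_t}\geq\big(\rho^2-o(1)\big)\sq{e_t}.
\]
By induction, $\norm{e_\ell}\geq(\rho^\ell-o(1))\norm{c}$.

\emph{The error.} Now let $y\coloneqq\rho\Lambda He_\ell$ and $x\coloneqq a^\star-a_\ell$. Then $(\Id-\rho\Lambda H)x=y$. Since $\Lambda H$ is orthogonal, $2\ip{x}{y}-\sq{y}=(1-\rho^2)\sq{x}\geq0$, and $\norm{x}\leq\norm{y}/(1-\rho)$. The vector $\hat a-a_\ell$ is $\mathcal{G}_\ell$-measurable. So \eqref{eqfacts} gives $\ip{\hat a-a_\ell}{y}=o(1)\norm{\hat a-a_\ell}\norm{y}$. Thus,
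\[
\norm{a^\star-\hat a}\norm{y}\geq\ip{x}{y}-\ip{\hat a-a_\ell}{y}\geq\tfrac12\sq{y}-o(1)\big(\norm{a^\star-\hat a}+\norm{x}\big)\norm{y}.
\]
We conclude that $\norm{a^\star-\hat a}\geq(\frac12-o(1))\rho\norm{e_\ell}$, which proves the lemma.\hfill$\square$

\section{Proofs of Theorem 3 and Corollary 1}

\paragraph{An instance for one set.} Fix $J$ with $\kappa_J>1$, and let $s\coloneqq\sqrt{\kappa_J}$ and $\rho\coloneqq\rho_J$. Replacing $(K_i,h_i,L_i)$ by $(\sqrt{\tau_i}K_i,\,h_i(\cdot/\sqrt{\tau_i}),\,L_i/\tau_i)$ gives an equivalent problem with equivalent calls, and turns $G$ into $T^{1/2}GT^{1/2}$. So we may assume that $T=\Id$ is a balanced minimizer for $J$. Let $Y,Z$ be given by Lemma 1 and $\alpha_i\coloneqq\norm{Y_i}=\norm{Z_i}$.

Let $E=E_1\oplus E_2$ with $\dim E_1=\dim E_2=D$, and write $z=z_1+z_2$ accordingly. We work in the version of the structure with $\mathbb{R}^d=\mathbb{R}^k\otimes E$. Let $\mathcal{S}\subset E$ be a uniformly random subspace of dimension $D$, with orthogonal projector $\Pi$. Fix $\gamma\in E_1$ with $\sq{\gamma}=2^{-n}$. We define the functions as follows.
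\begin{itemize}
\item If $\alpha_i>0$, let $I_i:z\mapsto(Y_i\otimes z_1+Z_i\otimes z_2)/\alpha_i$, which is an isometry. Let $\phi_i$ be the indicator function of $I_i\mathcal{S}$ minus $\alpha_i\ip{I_i\gamma}{\cdot}$.
\item If $\alpha_i=0$, which includes all $i\notin J$, let $\phi_i$ be the indicator function of $\mathcal{U}_i\otimes\mathbb{R}^k\otimes E_2$.
\end{itemize}
The functions $h_i\coloneqq(\phi_i+\frac{1}{2L_i}\sq{\cdot})^*$ are admissible. In the first case, $\prox_{\tau\phi_i}(w)=I_i\Pi(I_i^*w+\tau\alpha_i\gamma)$ for every $\tau$. So any call can be simulated with one query to $H\coloneqq2\Pi-\Id$. In the second case, $\phi_i$ does not depend on $\mathcal{S}$.

\paragraph{Its solution.} Let $Mz\coloneqq sz_1+z_2/s$. Let $z$ minimize $\frac12\ip{z}{Mz}-\ip{\gamma}{z}$ over $\mathcal{S}$, so that $\gamma-Mz\in\mathcal{S}^\perp$. We claim that
\[
u^\star=Y\otimes z_1+\tfrac1s(G^{-1}Z)\otimes z_2.
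\]
Indeed, for this vector, $v^\star\coloneqq-Gu^\star=-(GY)\otimes z_1-\frac1sZ\otimes z_2$. If $\alpha_i>0$, Lemma 1 gives $u_i^\star=\alpha_iI_iz\in I_i\mathcal{S}$ and $v_i^\star+\alpha_iI_i\gamma=\alpha_iI_i(\gamma-Mz)$, which is orthogonal to $I_i\mathcal{S}$. If $\alpha_i=0$, then $u_i^\star$ only has a component along $E_2$, and $v_i^\star$ only along $E_1$. In both cases, $v_i^\star\in\partial\phi_i(u_i^\star)$, which proves the claim. Moreover,
\[
\sq{u^\star}_G=\ip{z}{Mz}=\ip{\gamma}{z_1}\leq\norm{\gamma}\norm{u^\star}_G,
\]
so that $\sq{u^\star}_G\leq2^{-n}$.

Let $\Lambda$ be $-\Id$ on $E_1$ and $\Id$ on $E_2$. Then $(\Id-M)(\Id+M)^{-1}=\rho\Lambda$. The vector $a^\star\coloneqq z+(\gamma-Mz)$ satisfies $Ha^\star=(\Id+M)z-\gamma$. Therefore,
\[
a^\star=\gamma+\rho\Lambda(Ha^\star+\gamma)=(1-\rho)\gamma+\rho\Lambda Ha^\star.
\]
This is the setting of Lemma 2, with $c=(1-\rho)\gamma$.

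\paragraph{From $\hat x$ to $\hat a$.} The component of $x^\star$ along $E_1$ is $-(P^{-1}K^*Y)\otimes z_1$. We check that $K^*Y\neq0$. Otherwise, $sY_i=(GY)_i=Y_i/L_i$ for $i\in J$, so that $L_i=1/s$ whenever $\alpha_i>0$. Since $Z$ is supported on these blocks, \eqref{eqschur} would give $s=\ip{Z}{G^{-1}Z}\leq1/s$, contrary to $s>1$.

So $z_1$ is a known linear function of $x^\star$, with a norm that does not depend on $D$. Also, $z=s\Pi\big(\gamma-(s-1/s)z_1\big)$ and $a^\star=\gamma+(\Id-M)z$. Hence, one additional query to $H$ turns any $\hat x$ into an estimate $\hat a$ with
\begin{equation}
\norm{\hat a-a^\star}\leq C_J\norm{\hat x-x^\star}_P,\label{eqred}
\end{equation}
where $C_J$ only depends on the structure.

\paragraph{All sets together.} We write each of these instances in the original scaling. We then take their direct sum over all $J$ with $\kappa_J>1$, with independent subspaces: $\mathbb{R}^d$ is the sum of the spaces $\mathbb{R}^k\otimes E$, and each $\phi_i$ is separable across them. Then $\sq{u^\star}_G\leq1$, and \eqref{eqred} still holds for each summand. Choose $C\geq1$ such that
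\[
\tfrac14\rho_J^2(1-\rho_J)2^{-n/2}\sqrt C>C_J\quad\text{for all these }J.
\]
Let $\ell_J\coloneqq\log(\frac1{C\epsilon})/(2\log\frac1{\rho_J})$, so that $\rho_J^{\ell_J}=\sqrt{C\epsilon}$. For each $J$, choose $D$ according to Lemma 2, with $\ell=\lfloor\ell_J\rfloor+1$ and $\delta=2^{-n-2}$.

Fix $J$ and reveal all the other summands to the algorithm. This also reveals every $h_i$ with $i\notin J$. A round that does not call $J$ then gives no information, and any other round is simulated by at most $n$ parallel queries to $H$. Stop the algorithm if it attempts more than $\lfloor\ell_J\rfloor$ such rounds, and form $\hat a$ with one more query. By Lemma 2, with probability at least $1-2^{-n-2}$,
\[
\norm{\hat a-a^\star}\geq\tfrac14\rho_J^{\ell_J+2}(1-\rho_J)2^{-n/2}>C_J\sqrt\epsilon.
\]
By \eqref{eqred}, the event that $t_J<\ell_J$ and $\sq{\hat x-x^\star}_P\leq\epsilon$ has probability at most $2^{-n-2}$. A union bound over $J$ shows that $t_J\geq\ell_J$ for all $J$, with probability at least $\frac34-\frac14$. The second inequality in \eqref{eqlow} follows from $\log(1/\rho_J)\leq2/(\sqrt{\kappa_J}-1)$.\hfill$\square$

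\paragraph{Proof of Corollary 1.} For $\kappa_J\geq2$, we have $\sqrt{\kappa_J}-1\geq\sqrt{\kappa_J}/4$. For small $\epsilon$, the logarithms in Theorems 1--3 are within a factor 2 of $\log\frac1\epsilon$. Markov's inequality turns an expected error $\epsilon/4$ into an error $\epsilon$ with probability $3/4$. This proves (a).

For (b), the upper bound is Theorem 2 with $\omega_J=1/p_J-1$. For the lower bound, we regard the availabilities as coins of the algorithm. A run of $t$ steps has $t_{[n]}\leq t$ and $\E[t_J]\leq p_Jt$, and Theorem 3 applies.

For (c), we run \algn{LagProx} as in (a), and spread an iteration with $k'$ calls over $\lceil k'/k\rceil$ rounds. Conversely, every algorithm satisfies $k\,t_{[n]}\geq\sum_it_{\{i\}}$, and \eqref{eqlow} holds for $[n]$ and all the singletons on the same event.\hfill$\square$

\end{document}
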